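# When Margin Requirements Stabilize Prices: Uniqueness, Volatility and a Critical Spread in Large CAPM Markets with Estimated Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether margin requirements stabilize prices in the mean-variance capital asset pricing model (CAPM) with heterogeneous beliefs. Throughout, there are many independently drawn investors with symmetric forecast errors, they all face the same margins, and supply per investor is small. Volatility means the dispersion of the equilibrium price across draws of beliefs.

First, fix the number of assets and impose moment and nondegeneracy conditions. With probability tending to one, the equilibrium in a given price box is unique and tâtonnement converges to it from every starting point. The price is asymptotically normal. No bound on condition numbers is needed.

Second, suppose that forecast errors are Gaussian and that investors use Gaussian sample covariance matrices with at least four more degrees of freedom than there are assets. At small positive interest rates, raising any margin strictly lowers total asymptotic price variance, for every positive definite true covariance matrix of two or more assets.

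Third, take the Gaussian model with identical uncorrelated assets whose number grows in proportion to the sample size. Let the number of investors grow faster, but subexponentially. We obtain the exact limiting variance as a function of the spread created by the margin rule. With fewer observations than assets there is a sharp critical spread. Above it, prices aggregate forecasts at the square-root rate. Below it, no equilibrium near fundamental value exists.

**Key words:** Finance; Equilibrium price; Margin requirement; Price volatility; Tâtonnement.

## 1 Introduction

Margin requirements are usually defended as a way of stabilizing asset prices. The empirical evidence is disputed (Hardouvelis (1990), Hsieh and Miller (1990)), and theory gives mixed answers. Margins can raise or lower volatility in Kupiec and Sharpe (1991), and short-selling costs can amplify price fluctuations in Anufriev and Tuinstra (2013). Dávila and Parlatore (2021) prove that trading costs do not affect price informativeness in their model when investors are ex ante identical. Within the heterogeneous-beliefs CAPM of Lintner (1969), attention has gone mostly to price levels (Miller (1977), Jarrow (1980)) and to price indeterminacy (Ma et al. (2018)).

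Tong et al. (2017) study margin rules in this model computationally. They assume that the equilibrium is unique and prove that tâtonnement converges under an eigenvalue condition. With interest rate $r$ and a uniform margin $m$, that condition, applied to an all-short portfolio, forces every covariance matrix to have condition number below $1/(rm)$. This bound is 20 in their experiments. Yet their algorithm performs well on covariance matrices $SS^\top$ with $S$ square and random, which are badly conditioned. Their sensitivity analysis finds a small effect of margins on prices in one example and leaves the general effect undetermined.

In this paper we treat both questions for markets with $J$ assets and a large number $K$ of independently drawn investors. Forecast errors are symmetric, margins are common to all investors, and supply per investor is small. We prove three results.

1. For fixed $J$, under moment and nondegeneracy conditions, uniqueness and global convergence of tâtonnement in a price box hold with probability tending to one. Prices satisfy a central limit theorem. The interest rate and margins need only satisfy $rm_j<1$ (Theorem 1).
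2. Suppose that beliefs are Gaussian estimates, with covariance matrices based on $T\ge J+4$ observations. If $J\ge2$ and $r>0$ is small, raising any margin strictly lowers total asymptotic price variance, whatever the true covariance matrix (Theorem 2).
3. Suppose also that the assets are identical and uncorrelated, but now let $T/J\to\delta\in(0,\infty)$, $K/J\to\infty$ and $\log K=o(J)$. We find the exact limiting variance for fixed $r$ and $m$. We also find the exact boundary, in the region $\delta<1$, beyond which no equilibrium near fundamental value exists (Theorem 3). The case $\delta=1$ is a Gaussian, many-investor version of the test markets of Tong et al. (2017).

The mechanism is the following. A frictionless price averages the investors' forecasts, with their inverse covariance matrices as weights. Sampling error makes some long-short portfolios look nearly riskless, so these weights are erratic. A margin requirement acts as an $\ell_1$ penalty, which bears most heavily on exactly those portfolios.

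For a single investor, the regularizing effect of short-sale restrictions is well known (Jagannathan and Ma (2003), Brodie et al. (2009)). Kondor et al. (2019) use the replica method to locate a feasibility transition for $\ell_1$-regularized variance minimization. Those papers take prices as given. Here prices clear the market, and the penalty depends on them, so excess demand need not be monotone.

Aggregation of unbiased beliefs without frictions is studied by Levy et al. (2006), and its limits by Yan (2010). The idea that heterogeneity can make aggregate demand well behaved goes back to Hildenbrand (1983). Our analysis of a single investor in high dimension uses the Gaussian min-max method of Gordon (1988) and Thrampoulidis et al. (2014). It also borrows the sparsity and restricted eigenvalue strategy developed for the Lasso by Bayati and Montanari (2012) and Miolane and Montanari (2021).

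Section 2 gives the model and assumptions. Section 3 treats uniqueness and convergence, and Section 4 treats volatility. Section 5 evaluates the variance formula, and Section 6 concludes.

## 2 A CAPM Model with Estimated Beliefs and Margin Requirements

Investor $k$ has risk aversion $\alpha^k$, covariance belief $\Sigma^k$ and expected payoffs $\mu^k=\bar\mu+\varepsilon^k$, where $\bar\mu$ is the true mean. Write $M^k=\alpha^k\Sigma^k$. A short position in asset $j$ ties up a fraction $m_j$ of its price $p_j$, and neither this deposit nor the sale proceeds earn interest. After cash is eliminated, the portfolio problem of Tong et al. (2017) is

$$\max_\phi\ \mu^k\cdot\phi-\tfrac12\phi^\top M^k\phi-\sum_j p_j\big[(1+r)\phi_j^+-(1-rm_j)\phi_j^-\big].$$

Define the *mid-price* $x_j$ and the *relative half-spread* $\beta_j$ by

$$w_j=1+\frac{r(1-m_j)}2,\qquad x_j=w_jp_j,\qquad \beta_j=\frac{r(1+m_j)}{2w_j},\qquad B=\operatorname{diag}(\beta).$$

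For $r>0$, $\beta_j$ increases with $m_j$. Relative fluctuations of $x_j$ and $p_j$ coincide, so we work with $x$. The investor minimizes

$$f^k(\phi;y,c)=\tfrac12\phi^\top M^k\phi+\sum_jc_j|\phi_j|-(\varepsilon^k+y)\cdot\phi\tag{1}$$

at $y=\bar\mu-x$ and $c=Bx$. It will be useful to vary $y$ and $c\ge0$ separately.

Let $\psi^k(y,c)=-\inf_\phi f^k(\phi;y,c)$. This function is convex in $y$, and every minimizer is a subgradient. A unique minimizer is denoted by $\Phi^k(y,c)$, and $\Phi^k(x)$ abbreviates $\Phi^k(\bar\mu-x,Bx)$. If $n$ is the supply per investor, the average excess demand is

$$Z(x)=\frac1K\sum_{k=1}^K\Phi^k(x)-n.$$

**Definition 1.** A vector $x$ is an *equilibrium* if there are optimal portfolios at $x$ whose average is $n$.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\mathbb I$ for the identity matrix. The index $k$ is dropped for a typical investor.

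**Assumptions**

**A1.** $r\ge0$, $m_j\ge0$ and $rm_j<1$, so that $0\le\beta_j<1$. Mid-prices range over a compact box $\Theta\subset\mathbb R^J_+$ with $\bar\mu$ in its interior.

**A2.** The pairs $(M^k,\varepsilon^k)$ are independent and identically distributed. Given $M$, the vector $\varepsilon$ has a density that is invariant under $\varepsilon\mapsto-\varepsilon$.

**A3.** $M$ is positive definite, $\mathbb E[\|M^{-1}\|^2(1+\|\varepsilon\|^2)]<\infty$, and $\mathbb P(\Phi_j(\bar\mu)\ne0)>0$ for every $j$.

Section 4 uses the following sampling model.

**A4.** $\alpha^k=1$ and $\varepsilon^k\sim N(0,v\Sigma)$, where $v>0$ and $\Sigma$ is positive definite. Independently of $\varepsilon^k$, the matrix $\Sigma^k$ is the average of the outer products of $T$ independent $N(0,\Sigma)$ vectors. Investors are independent.

For example, A4 holds with $v=1/(T+1)$ if each investor uses the mean and covariance of a private sample of $T+1$ Gaussian payoff vectors. As in Tong et al. (2017), investors do not learn from prices.

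## 3 Uniqueness and Convergence of the Algorithm

In mid-prices, the algorithm of Tong et al. (2017) reads

$$x_{t+1}=\Pi_\Theta\big(x_t+a_tK\operatorname{diag}(w)Z(x_t)\big),\tag{2}$$

where $\Pi_\Theta$ is the projection onto $\Theta$. Unless stated otherwise, the gains satisfy $a_t>0$, $a_t\to0$ and $\sum_ta_t=\infty$.

We begin with the structure of demand. Put $g=\varepsilon+y-M\phi$. A portfolio $\phi$ minimizes (1) if and only if

$$|g_j|\le c_j\ \text{ for all }j,\qquad g_j=c_j\operatorname{sign}\phi_j\ \text{ whenever }\phi_j\ne0.\tag{3}$$

All minimizers have the same $M\phi$, and hence the same $g$.

For an index set $I$ with $M_{II}$ invertible, let $A_I$ be $M_{II}^{-1}$ padded with zeros. Let $P_I$ be the coordinate projection onto $I$. Since $u^\top A_Iu$ is the maximum of $2u\cdot\phi-\phi^\top M\phi$ over vectors supported on $I$,

$$P_I/\|M\|\preceq A_I\preceq A_{I'}\qquad\text{for }I\subseteq I'.\tag{4}$$

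By block inversion, $A_{I'}-A_I$ has rank at most $|I'\setminus I|$.

**Lemma 1.** *Suppose that, on a convex set of pairs $(y,c)$, the minimizer is unique and its support $I$ satisfies $\|A_I\|\le L$. With $S=\operatorname{diag}(\operatorname{sign}\Phi)$,*

$$\Phi(y,c)=A_I(\varepsilon+y-Sc).\tag{5}$$

*On this set $\Phi$ is continuous and piecewise affine, and $\|\Delta\Phi\|\le L(\|\Delta y\|+\|\Delta c\|)$. If $M$ is positive definite, this holds everywhere with $L=\|M^{-1}\|$.*

*Proof.* Equation (5) follows from (3). Fix a sign pattern $S$ with support $I$. The pairs $(y,c)$ for which the right side of (5) satisfies $S\phi\ge0$, and $|g_j|\le c_j$ off $I$, form a closed polyhedron on which that vector is optimal. Finitely many such polyhedra cover the set, and by uniqueness the formulas agree on overlaps. Integrating along a segment gives the Lipschitz bound. $\square$

On each piece, the derivative of $x\mapsto\Phi(x)$ is therefore $-G(x)$, where

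$$G(x)=A_{I(x)}\big(\mathbb I+S(x)B\big).$$

The next lemma is the Lyapunov argument of Tong et al. (2017), in a weighted norm.

**Lemma 2.** *Suppose that $Z$ is Lipschitz on $\Theta$, that $Z(x^*)=0$ for some $x^*\in\Theta$, and that for some $\lambda>0$*

$$(x^*-x)\cdot Z(x)\ge\lambda\|x-x^*\|^2\qquad\text{for all }x\in\Theta.\tag{6}$$

*Then $x^*$ is the only equilibrium in $\Theta$, and (2) converges to it from every starting point.*

*Proof.* Uniqueness is immediate. Projection onto a box is nonexpansive in the norm $\|u\|_w^2=\sum_ju_j^2/w_j$. Hence, for some constants $\lambda',C>0$,

$$\|x_{t+1}-x^*\|_w^2\le\big(1-\lambda'a_tK+Ca_t^2K^2\big)\|x_t-x^*\|_w^2.\tag{7}$$

The conditions on the gains now give convergence. $\square$

Symmetry of beliefs makes the mean demand $\bar\Phi(x)=\mathbb E\Phi(x)$ point toward $\bar\mu$, however ill-conditioned the covariance matrices are.

**Lemma 3.** *Under A1–A3, $\bar\Phi(\bar\mu)=0$, and $(\bar\mu-x)\cdot\bar\Phi(x)>0$ for every $x\in\Theta\setminus\{\bar\mu\}$.*

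*Proof.* Put $y=\bar\mu-x$ and hold $c=Bx$ fixed. Reversing the signs of both $\varepsilon$ and $y$ reverses the sign of $\Phi$. Thus $\mathbb E\Phi(-y,c)=-\mathbb E\Phi(y,c)$, which gives the first claim. If $I(t)$ is the support of $\Phi(ty,c)$, then

$$2y\cdot\bar\Phi(x)=\mathbb E\,y\cdot[\Phi(y,c)-\Phi(-y,c)]=\mathbb E\int_{-1}^1y^\top A_{I(t)}y\,dt\ge0.$$

Suppose that equality holds with $y\ne0$. By (4), almost surely $y$ vanishes on $I(t)$ for almost every $t$. Then $\Phi(ty,c)$ is a constant vector $\phi$ for $t\in[-1,1]$, and $\phi_j=0$ whenever $y_j\neq0$. For such $j$, condition (3) at $t=\pm1$ gives

$$|\varepsilon_j-(M\phi)_j|\le c_j-|y_j|\le\beta_j\bar\mu_j.$$

For all other $j$ we have $y_j=0$ and $c_j=\beta_j\bar\mu_j$. So $\phi$ satisfies (3) at $x=\bar\mu$. Any asset with $y_j\ne0$ is then almost surely untraded at $\bar\mu$, contrary to A3. $\square$

Define

$$H=\mathbb EA_{I(\bar\mu)},\qquad V=H^{-1}\,\mathbb E[\Phi(\bar\mu)\Phi(\bar\mu)^\top]\,H^{-1}.$$

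The matrix $H$ is positive definite by (4) and A3.

**Theorem 1.** *Fix $J$ and assume A1–A3. There is $\nu>0$ such that the following holds whenever $K\to\infty$ and the supply per investor $n_K$ converges to some $n$ with $\|n\|<\nu$.*

*(a) With probability tending to one, $\Theta$ contains exactly one equilibrium $x^*$, and (2) converges to it from every starting point.*

*(b) There are continuous deterministic functions $\bar x(\cdot)$ and $V(\cdot)$, with $\bar x(n)=\bar\mu-H^{-1}n+o(\|n\|)$ and $V(0)=V$, such that*

$$\sqrt K\,\big(x^*-\bar x(n_K)\big)\Rightarrow N\big(0,V(n)\big).$$

*Proof.* **Local behavior.** Fix $x$ and $M$. For a given sign pattern and $j\notin I$, equation (5) shows that $g_j$ is affine in $\varepsilon$, with coefficient one on $\varepsilon_j$. By A2, almost surely $|g_j|<c_j$ for all $j\notin I(x)$. So $G$ is almost surely constant near $x$.

Since $\|G\|\le2\|M^{-1}\|$, dominated convergence shows that $\bar\Phi$ is continuously differentiable near $\bar\mu$, with derivative $-\mathbb EG$. It also shows that

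$$\lim_{\eta\to0}\ \mathbb E\sup_{\|x'-x\|\le\eta}\|G(x')-G(x)\|=0.\tag{8}$$

At $x=\bar\mu$, reversing $\varepsilon$ preserves $I$ and reverses $S$. Hence $\mathbb EG(\bar\mu)=H$.

Let $2\lambda$ be the smallest eigenvalue of $H$. By (8) and the law of large numbers, there is a closed ball $U\subset\Theta$ centered at $\bar\mu$ on which $\|K^{-1}\sum_kG^k(x)-H\|\le\lambda$, with probability tending to one. On this event,

$$(x'-x)\cdot\big(Z(x)-Z(x')\big)\ge\lambda\|x-x'\|^2\qquad(x,x'\in U).\tag{9}$$

**Global behavior.** Demands have integrable Lipschitz constants, so $Z+n_K\to\bar\Phi$ uniformly on $\Theta$, in probability. By Lemma 3 and compactness, $(\bar\mu-x)\cdot\bar\Phi(x)\ge2\gamma$ on $\Theta\setminus U$ for some $\gamma>0$.

Choose $\eta>0$ small and below the radius of $U$, and then choose $\nu<\lambda\eta$ small. With probability tending to one,

$$(x'-x)\cdot Z(x)\ge\gamma\qquad\text{for }x\in\Theta\setminus U,\ \|x'-\bar\mu\|\le\eta,\tag{10}$$

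and $\|Z(\bar\mu)\|<\lambda\eta$. By (9), $Z$ then points inward on the sphere of radius $\eta$ about $\bar\mu$. Brouwer's theorem gives a zero $x^*$ inside it. Inequalities (9) and (10) imply (6) with a smaller constant, and Lemma 2 proves (a).

**Fluctuations.** After decreasing $\nu$, the inverse function theorem gives $\bar x(n)$ in the interior of $U$, with $\bar\Phi(\bar x(n))=n$ and with the stated expansion. The central limit theorem gives

$$\sqrt KZ(\bar x(n_K))\Rightarrow N\big(0,\operatorname{Cov}\Phi(\bar x(n))\big).$$

Indeed, replacing $\bar x(n_K)$ by $\bar x(n)$ changes the centered, normalized sum by a term of variance $O(\|n_K-n\|^2)$.

By (9), $x^*-\bar x(n_K)=O_{\mathbb P}(K^{-1/2})$. Put $\bar G=\mathbb EG(\bar x(n))$. Applying (8) at $\bar x(n)$ gives

$$0=Z(x^*)=Z(\bar x(n_K))-\big(\bar G+o_{\mathbb P}(1)\big)\big(x^*-\bar x(n_K)\big).$$

This proves (b) with $V(n)=\bar G^{-1}\operatorname{Cov}\Phi(\bar x(n))\,\bar G^{-\top}$. $\square$

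## 4 Volatility Analysis

### 4.1 A Fixed Number of Assets

We measure total price variance by $\operatorname{tr}(\Sigma^{-1}V)$. At zero supply, this is the mean of the limiting distribution of $K(x^*-\bar\mu)^\top\Sigma^{-1}(x^*-\bar\mu)$, which is $K$ times the squared Sharpe ratio offered by the errors in mid-prices.

Let $e_j$ be the $j$th unit vector. Let $\varsigma_j^2=1/(\Sigma^{-1})_{jj}$ be the variance of asset $j$ that the other assets cannot hedge, and put $b_j=\beta_j\bar\mu_j/(\varsigma_j\sqrt v)$.

**Theorem 2.** *Assume A1 and A4, with $J\ge2$ and $T\ge J+4$. Then Theorem 1 applies. There are constants $0<d_1<d_2<Jd_1$, depending only on $J$ and $T$, such that as $\beta\to0$,*

$$\frac Vv=\frac{(T-1)(T-J-1)}{(T-J)(T-J-3)}\,\Sigma-\sum_{j=1}^Jb_j\big(d_1\Sigma-d_2\,\varsigma_j^2e_je_j^\top\big)+o(\|\beta\|).\tag{11}$$

*In particular, let $m\le m'$ be distinct margin vectors. For all sufficiently small $r>0$, $\operatorname{tr}(\Sigma^{-1}V)$ is strictly smaller under $m'$ than under $m$. For each such $r$, the same holds for $V(n)$ when $\|n\|$ is small enough.*

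*Proof.* Write $\Sigma=\Gamma\Gamma^\top$, $\varepsilon=\sqrt v\,\Gamma\xi$ and $M=\Gamma W\Gamma^\top$. Then $\xi$ is standard normal and $TW$ is a standard Wishart matrix. Put $\Omega=W^{-1}$. For $T\ge J+4$, the inverse Wishart moments (von Rosen (1988)) are $\mathbb E\Omega=\kappa_1\mathbb I$ and $\mathbb E\Omega^2=\kappa_2\mathbb I$, where

$$\kappa_1=\frac T{T-J-1},\qquad \kappa_2=\frac{T^2(T-1)}{(T-J)(T-J-1)(T-J-3)}.$$

Together with the full support of $\varepsilon$, this verifies A2 and A3.

Let $u=\Gamma^\top\Phi(\bar\mu)/\sqrt v$. Gaussian integration by parts gives $\mathbb E[\Phi(\bar\mu)\varepsilon^\top]=vH\Sigma$. Therefore

$$V=v\,\Gamma\tilde H^{-1}\tilde C\tilde H^{-1}\Gamma^\top,\qquad\tilde H=\mathbb E[u\xi^\top],\quad\tilde C=\mathbb E[uu^\top].$$

The vectors $a_j=\varsigma_j\Gamma^{-1}e_j$ have unit length, and (3) becomes

$$u=\Omega\Big(\xi-\sum_jb_js_ja_j\Big),$$

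where $|s_j|\le1$, and $s_j=\operatorname{sign}(a_j\cdot u)$ whenever $a_j\cdot u\neq0$.

As $\beta\to0$, almost surely $s_j\to\operatorname{sign}(a_j^\top\Omega\xi)$. By dominated convergence, replacing each $s_j$ by its limit changes $u$ by $o(\|\beta\|)$ in $L^2$. Moreover,

$$\mathbb E\big[\operatorname{sign}(a^\top\Omega\xi)\,\xi\mid\Omega\big]=\sqrt{2/\pi}\;\Omega a/\|\Omega a\|.$$

Up to errors $o(\|\beta\|)$, it follows that

$$\tilde H=\kappa_1\mathbb I-\sqrt{2/\pi}\sum_jb_jD_1(a_j),\qquad\tilde C=\kappa_2\mathbb I-2\sqrt{2/\pi}\sum_jb_jD_2(a_j),$$

where

$$D_1(a)=\mathbb E\frac{\Omega aa^\top\Omega}{\|\Omega a\|},\qquad D_2(a)=\mathbb E\frac{\Omega aa^\top\Omega^2+\Omega^2aa^\top\Omega}{2\|\Omega a\|}.$$

With $D=D_2/\kappa_2-D_1/\kappa_1$, we obtain

$$\tilde H^{-1}\tilde C\tilde H^{-1}=\frac{\kappa_2}{\kappa_1^2}\Big[\mathbb I-2\sqrt{2/\pi}\sum_jb_jD(a_j)\Big]+o(\|\beta\|).\tag{12}$$

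By orthogonal invariance, $D(a)=D_\parallel aa^\top+D_\perp(\mathbb I-aa^\top)$ for two scalars that do not depend on $a$. To find their signs, put $\tau=a^\top\Omega a$ and $\omega=\|\Omega a\|/\tau$. Taking $a=e_1$ and partitioning $W$ accordingly,

$$1/\tau=W_{11}-W_{12}W_{22}^{-1}W_{21},\qquad\omega^2=1+\|W_{22}^{-1}W_{21}\|^2.$$

This Schur complement is independent of $(W_{21},W_{22})$ (Muirhead (1982), Theorem 3.2.10). Thus $\tau$ and $\omega$ are independent, $\kappa_1=\mathbb E\tau$, and $\kappa_2=\mathbb E\tau^2\,\mathbb E\omega^2$. Since $J\ge2$, $\omega$ is not constant. Jensen's inequality gives

$$D_\parallel=\frac{\mathbb E\omega}{\mathbb E\omega^2}-\mathbb E\frac1\omega<0.$$

By Cauchy–Schwarz, $a^\top\Omega^3a\ge\|\Omega a\|^4/\tau$. Hence

$$\operatorname{tr}D=\frac1{\kappa_2}\mathbb E\frac{a^\top\Omega^3a}{\|\Omega a\|}-\frac{\mathbb E\|\Omega a\|}{\kappa_1}\ge\frac{\mathbb E\omega^3}{\mathbb E\omega^2}-\mathbb E\omega>0.$$

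Since $\operatorname{tr}D=D_\parallel+(J-1)D_\perp$, these inequalities give $0<D_\perp<D_\perp-D_\parallel<JD_\perp$.

Finally, $\Gamma a_ja_j^\top\Gamma^\top=\varsigma_j^2e_je_j^\top$. So (12) is (11) with

$$(d_1,d_2)=2\sqrt{2/\pi}\,\frac{\kappa_2}{\kappa_1^2}\,(D_\perp,\ D_\perp-D_\parallel).$$

The first-order term of $\operatorname{tr}(\Sigma^{-1}V)$ is $-v(Jd_1-d_2)\sum_jb_j$, and $\beta_j=r(1+m_j)/2+O(r^2)$. This proves the comparison of $m$ and $m'$. The last assertion follows from the continuity of $V(\cdot)$. $\square$

To first order, a margin on asset $j$ lowers the price variance of every other asset. Its effect on asset $j$ itself can go the other way, and does so when $\Sigma$ is diagonal. A study of the regulated asset alone can therefore miss the benefit. For $J=1$ we have $\omega=1$, and the first-order effect vanishes.

Estimation of the covariance matrix is essential. Expanding $\mathbb E[(u-\tilde H\xi)(u-\tilde H\xi)^\top]\succeq0$ shows that $V\succeq v\Sigma$. If investors knew $\Sigma$, the frictionless market would attain this bound, and no margin could improve on it.

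### 4.2 Many Assets

We now drop the smallness of $r$ and the condition $T\ge J+4$. Assumption A3 is no longer imposed, so $\Sigma^k$ may be singular.

**A5.** A1 and A4 hold with $\Sigma=\mathbb I$, $\bar\mu=\mu_0\mathbf 1$, $m_j=m$, $r>0$ and $\Theta=[x_-,x_+]^J$, where $0<x_-<\mu_0<x_+$. These scalars and $v$ are fixed. As $J\to\infty$,

$$T/J\to\delta\in(0,\infty),\qquad K/J\to\infty,\qquad\log K=o(J),\qquad\|n\|^2=O(J/K).$$

The total supply of each asset may thus be of order $\sqrt K$. Put

$$b=\beta\mu_0/\sqrt v,\qquad b_\pm=\beta x_\pm/\sqrt v.$$

The number $b$ is the half-spread measured in standard deviations of a forecast error. For a standard normal variable $z$, define

$$F_b(u)=\mathbb E\big(\sqrt{1+u}\,|z|-b\big)_+^2,\qquad\delta_c(b)=\inf_{u>0}\frac{F_b(u)}u.$$

We have $F_b(0)>0$ and $F_b'(u)=\mathbb P(\sqrt{1+u}\,|z|>b)$, so $F_b$ is strictly convex. Also,

$$0\le F_b(u)-(1+u)+2b\sqrt{2(1+u)/\pi}\le b^2.\tag{13}$$

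Consequently the infimum is attained and $0<\delta_c(b)<1$. The function $\delta_c$ decreases in $b$, with limit $1$ at zero and limit $0$ at infinity.

For $\delta>\delta_c(b)$, let $\sigma^2$ be the smallest root of $F_b(u)=\delta u$, and put

$$q=F_b'(\sigma^2),\qquad\theta=1-\frac q\delta,\qquad\mathcal V(\delta,b)=\frac{\delta\sigma^2}{q^2}.\tag{14}$$

Convexity gives $q<\delta$, so $\theta>0$.

In the proofs we rescale prices and portfolios so that $v=1$. Then $M=X^\top X/T$, where $X$ is a $T\times J$ standard Gaussian matrix. An event is *overwhelming* if its complement has probability exponentially small in $J$. The letters $C$ and $\lambda$ denote positive constants, independent of $J$ and $K$, that may change from line to line. We write $f_b(\phi)=f(\phi;0,b\mathbf 1)$.

**Lemma 4.** (Gordon (1988); Thrampoulidis et al. (2014), inequalities (16) and (21)) *Let $z\in\mathbb R^J$ and $\tilde z\in\mathbb R^T$ be independent standard Gaussian vectors. For compact sets $\mathcal S,\mathcal U$ and a continuous function $Q$, put*

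$$\mathsf P=\min_{\phi\in\mathcal S}\max_{u\in\mathcal U}\ u^\top X\phi+Q(\phi,u),\qquad\mathsf A=\min_{\phi\in\mathcal S}\max_{u\in\mathcal U}\ \|\phi\|\,\tilde z\cdot u-\|u\|\,z\cdot\phi+Q(\phi,u).$$

*Then $\mathbb P(\mathsf P<t)\le2\mathbb P(\mathsf A\le t)$. If both sets are convex and $Q$ is convex-concave, then also $\mathbb P(\mathsf P>t)\le2\mathbb P(\mathsf A\ge t)$.*

**Lemma 5.** *Let $\delta>\delta_c(b)$ and $\eta,\gamma\in(0,1)$. With overwhelming probability, $f_b$ has a minimizer, and every minimizer satisfies*

$$\Big|\frac{\|\phi\|^2}J-\frac{\delta\sigma^2}{\theta^2}\Big|\le\eta,\qquad\Big|\frac{\varepsilon\cdot\phi}J-\frac q\theta\Big|\le\eta,\qquad\#\{j:|\phi_j|>\gamma\}\le(q+\eta)J.\tag{15}$$

*Moreover, there are $R,\lambda>0$ such that, with overwhelming probability, $f_b(\phi)\ge\lambda\sqrt J\|\phi\|$ whenever $\|\phi\|\ge R\sqrt J$.*

*Proof.* Restrict $\phi$ to the ball $\|\phi\|^2\le(\delta\sigma^2/\theta^2+2)J$. Write

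$$\frac{\|X\phi\|^2}{2T}=\max_u\Big\{\frac{u^\top X\phi}{\sqrt T}-\frac{\|u\|^2}2\Big\}.$$

We apply Lemma 4 conditionally on $\varepsilon$, with $\|u\|\le C\sqrt J$. For large $C$, this restriction is inactive in both problems with overwhelming probability. The auxiliary objective is

$$\tilde f(\phi)=\tfrac12\ell(\phi)_+^2+b\|\phi\|_1-\varepsilon\cdot\phi,\qquad\ell(\phi)=\frac{\|\tilde z\|\|\phi\|-z\cdot\phi}{\sqrt T}.$$

Define $\zeta_j=\operatorname{sign}(\varepsilon_j+\sigma z_j)\,(|\varepsilon_j+\sigma z_j|-b)_+$. Completing the square and using $\|\varepsilon+\sigma z-\zeta\|_\infty\le b$ gives

$$\tilde f(\phi)+\tfrac12\sigma^2T\ge\tfrac12\big(\ell(\phi)_+-\sigma\sqrt T\big)^2+\sigma\|\tilde z\|\|\phi\|-\zeta\cdot\phi.\tag{16}$$

Equality holds if $\phi$ is a positive multiple of $\zeta$ and $\ell(\phi)\ge0$.

The following limits hold with exponentially small deviation probabilities, because they concern averages of independent subexponential variables:

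$$\frac{\|\tilde z\|^2}J\to\delta,\quad\frac{\|\zeta\|^2}J\to F_b(\sigma^2)=\delta\sigma^2,\quad\frac{z\cdot\zeta}J\to\sigma q,\quad\frac{\varepsilon\cdot\zeta}J\to q,\quad\frac{|\operatorname{supp}\zeta|}J\to q.$$

The third and fourth use Gaussian integration by parts. In particular, $\|\zeta\|\sim\sigma\|\tilde z\|$ and $\ell(\zeta)\sim\theta\sigma\sqrt T$. So for any small $\eta_1>0$, with overwhelming probability,

$$\tilde f(\zeta/\theta)<-\sigma^2T/2+\eta_1J.$$

Conversely, suppose that $\phi$ lies in the ball and $\tilde f(\phi)\le-\sigma^2T/2+3\eta_1J$. By (16), with overwhelming probability both $\|\zeta\|\|\phi\|-\zeta\cdot\phi$ and $(\ell(\phi)_+-\sigma\sqrt T)^2$ are at most $C\eta_1J$. The first bound places $\phi$ within $C\sqrt{\eta_1J}$ of $t\zeta$, where $t=\|\phi\|/\|\zeta\|$. Since $\ell$ is $C$-Lipschitz, the second gives $|t\theta-1|\le C\sqrt{\eta_1}$. Hence $\|\phi-\zeta/\theta\|\le C\sqrt{\eta_1J}$, which implies (15) if $\eta_1$ is small.

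Let $\mathcal S$ be the closure of the set of points of the ball that violate (15). It depends only on $\varepsilon$, and it contains the boundary sphere. By Lemma 4, with overwhelming probability,

$$\min_{\mathcal S}f_b\ge-\sigma^2T/2+2\eta_1J,\qquad\min_{\text{ball}}f_b\le-\sigma^2T/2+\eta_1J.$$

By convexity, all global minimizers lie in the ball and outside $\mathcal S$. Along any ray from a minimizer, the slope of $f_b$ outside the ball is at least $\lambda\sqrt J$. Since $f_b\ge-CJ$ on the sphere, the last assertion follows. $\square$

At $(y,c)=(0,b\mathbf 1)$, call asset $j$ *$\gamma$-borderline* for a minimizer $\phi$ if $|\phi_j|\le\gamma$ and $|g_j|\ge b-\gamma$. These are the positions whose sign can change after a small price movement.

**Lemma 6.** *Condition on a matrix $M$ with $\|M\|\le L$.*

*(a) For $0<\gamma<b$ and any set $U$ of assets, the probability that all of them are $\gamma$-borderline for some minimizer is at most $(C\gamma)^{|U|}$, where $C$ depends only on $L$.*

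*(b) For $y=0$ and $0\le c\le b_+\mathbf 1$, the probability that some minimizer has $|\phi_j|\le1$ is at most $\mathbb P(|\varepsilon_j|\le b_++L)<1$.*

*Proof.* Fix $c$ and the coordinates of $\varepsilon$ outside $U$, and compare minimizers for two values of $\varepsilon_U$. For $j\notin U$ we have $(M\Delta\phi)_j=-\Delta g_j$, and (3) gives $\Delta g_j\Delta\phi_j\ge0$. Thus

$$\|M\Delta\phi\|^2/L\le\Delta\phi^\top M\Delta\phi\le\|\Delta\phi_U\|\,\|M\Delta\phi\|.$$

Since $\Delta\varepsilon=\Delta g+M\Delta\phi$, we obtain

$$\|\Delta\varepsilon_U\|\le\|\Delta g_U\|+L\|\Delta\phi_U\|.$$

In (a), each of the $2^{|U|}$ sign patterns of $g_U$ therefore confines $\varepsilon_U$ to a ball of radius $(1+2L)\gamma\sqrt{|U|}$. Such a ball has volume at most $(C\gamma)^{|U|}$. In (b), $\varepsilon_j$ is confined to an interval of length $2b_++2L$. $\square$

**Lemma 7.** *Let $\delta>\delta_c(b_-)$. There are constants $L,R,\rho,\gamma>0$ and an overwhelming event $\mathcal G$ for a single investor with the following properties. The event is invariant under $\varepsilon\mapsto-\varepsilon$ and under signed permutations of the assets, and on it:*

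*(a) $\|M\|\le L$. For $\|y\|\le\rho\sqrt J$ and $c\ge b_-\mathbf 1$, minimizers exist and have norm at most $R\sqrt J$.*

*(b) Lemma 1 applies, with constant $L$, on the part of this region where $\|c-b\mathbf 1\|\le\rho\sqrt J$.*

*(c) At $(0,b\mathbf 1)$, every $I\subseteq\{j:|g_j|\ge b-\gamma\}$ satisfies $\|A_I\|\le L$.*

*Furthermore, $\mathbb E[\operatorname{tr}A_{I(\bar\mu)}\mid\mathcal G]/J\to q/\theta$.*

*Proof.* Fix $\eta\in(0,1)$ with $q+4\eta<\delta$. The standard bound $\|X\|\le C\sqrt T$ is overwhelming. For a fixed unit vector $u$, we have $\mathbb P(\|Xu\|\le2t\sqrt T)\le(Ct)^T$. The unit vectors with at most $(q+3\eta)J$ nonzero entries have a $(t/C)$-net of size at most $2^J(C/t)^{(q+3\eta)J}$.

Take $t$ small and apply a union bound. For some $L$, with overwhelming probability,

$$\|M\|\le L,\qquad\|A_I\|\le L\ \text{ for all }|I|\le(q+3\eta)J.\tag{17}$$

By Lemma 6(a), the probability that (17) holds and at least $\eta J$ assets are borderline is at most $2^J(C\gamma)^{\eta J}$. This is exponentially small for small $\gamma$. Together with Lemma 5, it shows that with overwhelming probability, at $(0,b\mathbf 1)$,

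$$\#\{j:|g_j|\ge b-\gamma\}\le(q+2\eta)J.\tag{18}$$

Let $\mathcal G$ be the event that (17) and (18) hold and that $f_{b_-}$ satisfies the growth bound of Lemma 5. It has the stated invariances, and (c) holds on it. Since $f(\phi;y,c)\ge f_{b_-}(\phi)-\|y\|\|\phi\|$, part (a) holds for small $\rho$.

For (b), compare minimizers at $(y,c)$ and at $(0,b\mathbf 1)$. Condition (3) gives

$$\Delta\phi^\top M\Delta\phi\le(\|y\|+\|c-b\mathbf 1\|)\|\Delta\phi\|\le4\rho RJ,$$

so $\|\Delta g\|^2\le C\rho J$. By (18), the set $\{j:|g_j|=c_j\}$ has at most $(q+2\eta+C\rho/\gamma^2)J$ elements. This is at most $(q+3\eta)J$ for small $\rho$. All minimizers are supported on this set and have the same $M\phi$. Now (17) gives uniqueness and the required bound on $A_I$.

For the last assertion, fix $X$ and let $\mathcal G_X$ be the corresponding set of values of $\varepsilon$. Put

$$\chi(\varepsilon)=\Big(1-\frac{2\operatorname{dist}(\varepsilon,\mathcal G_X)}{\rho\sqrt J}\Big)_+,$$

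with $\chi=0$ if $\mathcal G_X$ is empty. A change in $\varepsilon$ has the same effect as a change in $y$. So by (a) and (b), near the support of $\chi$ the vector $\Phi=\Phi(\bar\mu)$ is bounded and locally $L$-Lipschitz in $\varepsilon$, with Jacobian $A_I$ almost everywhere. Gaussian integration by parts gives

$$\mathbb E[\chi\,\varepsilon\cdot\Phi]=\mathbb E[\chi\operatorname{tr}A_I+\nabla\chi\cdot\Phi].$$

On $\mathcal G$ we have $\chi=1$ and, almost everywhere, $\nabla\chi=0$. Off $\mathcal G$ the integrands are $O(J+\sqrt J\|\varepsilon\|)$, so they contribute $o(1)$. Finally, $\varepsilon\cdot\Phi/J$ converges in probability to $q/\theta$ by Lemma 5. On $\mathcal G$ it is bounded in absolute value by $R\|\varepsilon\|/\sqrt J$, so its conditional mean also converges. $\square$

**Theorem 3.** *Assume A5.*

*(a) Suppose that $\delta>\delta_c(b_-)$. With probability tending to one, $\Theta$ contains exactly one equilibrium $x^*$, and*

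$$\frac KJ\,\Big\|x^*-\bar\mu+\frac\theta q\,n\Big\|^2\longrightarrow v\,\mathcal V(\delta,b)\quad\text{in probability}.\tag{19}$$

*With probability tending to one, the algorithm also has two properties. If $T\ge J$, it converges to $x^*$ from every point of $\Theta$. For suitable constants $a,\rho'>0$, with gain $a_t=a/K$ and any starting point in $\Theta$ within $\rho'\sqrt J$ of $\bar\mu$, it converges geometrically at a rate independent of $J$ and $K$.*

*(b) Suppose that $\delta<\delta_c(b)$. There is $\rho'>0$ such that, with probability tending to one, no equilibrium $x\ge0$ satisfies $\|x-\bar\mu\|\le\rho'\sqrt J$.*

If $\delta\ge1$, the hypothesis of (a) holds for every $x_->0$. If $\delta>\delta_c(b)$, it holds when $x_-$ is close enough to $\mu_0$. The curve $\delta=\delta_c(b)$ is therefore the exact boundary for the existence of an equilibrium whose mean squared error per asset vanishes. The term $(\theta/q)n$ in (19) is the risk premium.

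*Proof.* (a) Since $\log K=o(J)$, all investors satisfy $\mathcal G$ with probability tending to one. Condition on this event. The investors remain independent and identically distributed, and the symmetries in Lemma 7 persist. All expectations in this part are conditional.

We repeatedly use Hoeffding's inequality. An average of $K$ independent variables bounded in absolute value by $\Lambda$ deviates from its mean by more than $\eta\Lambda$ with probability at most $2e^{-\eta^2K/2}$. Since $K/J\to\infty$, this bound survives a union over $C^J\log K$ averages. In particular, by taking nets of the unit sphere, averages of independent $J\times J$ matrices of bounded norm approach their means in operator norm.

Put $\tau=\sqrt{J/K}$, which tends to zero. By symmetry $\mathbb E\Phi(\bar\mu)=0$, so $\|Z(\bar\mu)\|=O_{\mathbb P}(\tau)$.

**Step 1: the ball $\|x-\bar\mu\|\le\sqrt\tau$.** On this ball, every coordinate of $\Phi$, $g$ and $c$ moves by at most $C\sqrt\tau$. Let $E$ be the set of $C\sqrt\tau$-borderline assets, with a larger constant $C$. Positions outside $E$ keep their signs. Writing $I=I(\bar\mu)$, we have $I\setminus E\subseteq I(x)\subseteq I\cup E$. Define

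$$N=A_{I\cup E}-A_{I\setminus E}+P_E.$$

By (4) and Lemma 7(c), $N$ is positive semidefinite, with norm at most $L+1$ and rank at most $2|E|$. Invariance under signed permutations makes $\mathbb EN$ a multiple of $\mathbb I$. Lemma 6(a) gives $\mathbb E|E|\le C\sqrt\tau J$. Hence $\|\mathbb EN\|\to0$, and $\|K^{-1}\sum_kN^k\|\to0$ in probability.

Now write

$$G(x)-G(\bar\mu)=(A_{I(x)}-A_I)(\mathbb I+\beta S(x))+\beta A_I(S(x)-S(\bar\mu)).$$

Both $A_{I(x)}-A_{I\setminus E}$ and $A_I-A_{I\setminus E}$ lie between $0$ and $N$. The diagonal matrix $S(x)-S(\bar\mu)$ is supported on $E$. So for unit vectors $u,u'$,

$$|u^\top(G(x)-G(\bar\mu))u'|\le C\sqrt{u^\top Nu}+C\sqrt{u'^\top Nu'}.$$

The symmetries also give $\mathbb E[A_IS(\bar\mu)]=0$ and $\mathbb EA_I=(\mathbb E\operatorname{tr}A_I/J)\,\mathbb I$. Put $h=q/\theta$. Averaging over investors, and using Jensen's inequality and Lemma 7, we obtain

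$$\sup_{\|x-\bar\mu\|\le\sqrt\tau}\Big\|\frac1K\sum_kG^k(x)-h\mathbb I\Big\|\to0\quad\text{in probability}.$$

With probability tending to one, $x\mapsto x+Z(x)/h$ is therefore a contraction of the ball into itself. Its fixed point $x^*$ is an equilibrium, inequality (6) holds on the ball with constant $h/2$, and

$$\|x^*-\bar\mu-Z(\bar\mu)/h\|=o_{\mathbb P}(\tau).\tag{20}$$

**Step 2: the variance.** Write $\Phi^k=\Phi^k(\bar\mu)$. Then

$$\frac KJ\|Z(\bar\mu)+n\|^2=\frac1{KJ}\sum_k\|\Phi^k\|^2+\frac1{KJ}\sum_{k\ne l}\Phi^k\cdot\Phi^l.$$

The first term converges in $L^1$ to $\delta\sigma^2/\theta^2$, by Lemmas 5 and 7(a). The vectors $\Phi^k$ are centered, and their covariance is a bounded multiple of $\mathbb I$. So the second term has mean zero and variance $O(1/J)$. Together with (20), this gives (19).

**Step 3: mean curvature.** We claim that

$$\mathbb E[\psi(y,c)-\psi(0,c)]\ge\lambda\|y\|^2\tag{21}$$

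whenever $\|y\|\le\rho\sqrt J$, $\|y\|_\infty\le x_+$ and $c\in[b_-,b_+]^J$.

Let $\phi$ be a minimizer at $(0,c)$ and put $t=\min(1/L,1/x_+)$. Define $d_j=ty_j$ if $|\phi_j|>1$, and $d_j=0$ otherwise. Then $|\phi_j+d_j|+|\phi_j-d_j|=2|\phi_j|$. Using $\phi\pm d$ as trial portfolios at $(\pm y,c)$ gives

$$\psi(y,c)+\psi(-y,c)-2\psi(0,c)\ge2y\cdot d-L\|d\|^2\ge t\sum_{j:\,|\phi_j|>1}y_j^2.$$

By symmetry, $\mathbb E\psi(-y,c)=\mathbb E\psi(y,c)$. Lemma 6(b) now proves (21).

**Step 4: the range $\sqrt\tau\le\|x-\bar\mu\|\le\rho\sqrt J$.** For $x\in\Theta$, put $y=\bar\mu-x$ and $y^*=\bar\mu-x^*$. Consider $y\cdot[\Phi(x)-\Phi(\bar\mu)]$. By the subgradient inequality and (21), its mean is at least $\lambda\|y\|^2$.

On a shell $s/2\le\|y\|\le s$, this quantity is bounded by $2Ls^2$ and is $4Ls$-Lipschitz in $x$. Apply Hoeffding's inequality on a net whose mesh is a small multiple of $s$. The net has at most $C^J$ points, and $O(\log K)$ shells cover the range. With probability tending to one,

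$$y\cdot[Z(x)-Z(\bar\mu)]\ge\lambda\|y\|^2$$

throughout the range. Since $\|y^*\|=O_{\mathbb P}(\tau)$ and $\|Z(x)\|\le\|Z(\bar\mu)\|+2L\|y\|$,

$$(x^*-x)\cdot Z(x)=(y-y^*)\cdot Z(x)\ge\lambda\|y\|^2-O_{\mathbb P}(\tau)\|y\|.$$

As $\|y\|\ge\sqrt\tau$, this proves (6) in this range, with a constant independent of $J$ and $K$.

**Step 5: the rest of $\Theta$.** Put $\Psi(y,c)=K^{-1}\sum_k[\psi^k(y,c)-\psi^k(0,c)]$. By Lemma 7(a), on the region of (21) each summand is $O(J)$ and is $C\sqrt J$-Lipschitz. A net argument and (21) show that, with probability tending to one, $\Psi\ge\lambda J$ at all points of that region with $\|y\|=\rho\sqrt J$.

Convexity along rays in $y$, with $c$ fixed, extends this bound to $(y,c)=(\bar\mu-x,\beta x)$ for every remaining $x\in\Theta$. If optimal portfolios $\phi^k$ exist at such an $x$, they are subgradients. Hence

$$(x^*-x)\cdot\Big(\frac1K\sum_k\phi^k-n\Big)\ge\Psi(y,c)-\Psi(y^*,c)-C\sqrt J\|n\|\ge\lambda J-O_{\mathbb P}(\tau\sqrt J).$$

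Since $\|x-x^*\|^2\le CJ$, inequality (6) holds here too, for any choice of optimal portfolios. Thus $x^*$ is the only equilibrium in $\Theta$.

If $T\ge J$, every $M^k$ is almost surely positive definite, and Lemma 2 gives global convergence. In all cases, $Z$ is $2L$-Lipschitz on the part of $\Theta$ within $\rho\sqrt J$ of $\bar\mu$, so (7) holds there with constants independent of $J$ and $K$. Take $a$ small and $\rho'=\rho/3$. The distance to $x^*$ then contracts at each step, so the iterates remain in this region and converge geometrically.

(b) Let $u_c$ minimize $F_b(u)/u$, so that $F_b'(u_c)=F_b(u_c)/u_c=\delta_c(b)$. The function $uF_b'(u)-F_b(u)$ is strictly increasing. For $u$ slightly below $u_c$, we therefore have

$$uF_b'(u)<F_b(u),\qquad uF_b'(u)^2/F_b(u)>\delta.$$

Define $\zeta$ as in the proof of Lemma 5, with $\sqrt u$ in place of $\sigma$. Then $\|\zeta\|^2/J\to F_b(u)$ and $z\cdot\zeta/J\to\sqrt uF_b'(u)$. With probability tending to one,

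$$z\cdot\zeta>\|\tilde z\|\|\zeta\|,\qquad b\|\zeta\|_1-\varepsilon\cdot\zeta=\sqrt u\,z\cdot\zeta-\|\zeta\|^2<-\lambda\sqrt J\|\zeta\|.$$

Apply the convex part of Lemma 4 to

$$\min_{\|\phi\|\le1}\big\{\Lambda\|X\phi\|+b\|\phi\|_1-\varepsilon\cdot\phi\big\},$$

using $\zeta/\|\zeta\|$ as a trial point in the auxiliary problem. The minimum is at most $-\lambda\sqrt J$ with probability tending to one, uniformly in $\Lambda$. Letting $\Lambda\uparrow\infty$ gives a vector $\phi$ with

$$\|\phi\|\le1,\qquad X\phi=0,\qquad b\|\phi\|_1-\varepsilon\cdot\phi\le-\lambda\sqrt J.$$

Moving the price from $\bar\mu$ to $x$ changes $f(\phi)$ by at most $2\|x-\bar\mu\|$. So if $\|x-\bar\mu\|\le\lambda\sqrt J/3$, the first investor's objective is unbounded below along $\phi$, and $x$ is not an equilibrium. $\square$

**Corollary 1.** *As $b\downarrow0$,*

$$\mathcal V(\delta,b)=\frac\delta{\delta-1}-\frac{2\sqrt{2\delta/\pi}}{(\delta-1)^{3/2}}\,b+O(b^2)\quad(\delta>1),\qquad\mathcal V(1,b)\sim\frac\pi{8b^2}.$$

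*For every $\delta\ge1$, the function $\mathcal V(\delta,\cdot)$ attains its minimum at a finite, strictly positive $b$.*

*Proof.* Put $t=b/\sqrt{1+\sigma^2}$. As $t\to0$,

$$q=1-\sqrt{2/\pi}\,t+O(t^2),\qquad F_b(\sigma^2)=(1+\sigma^2)\big(1-2\sqrt{2/\pi}\,t+O(t^2)\big).$$

Hence $\mathcal V=F_b(\sigma^2)/q^2=(1+\sigma^2)(1+O(b^2))$. By (13),

$$(\delta-1)\sigma^2=1-2b\sqrt{2(1+\sigma^2)/\pi}+O(b^2).$$

Both expansions follow.

For large $b$ we have $F_b(1)<\delta$, so $\sigma^2<1$ and $t\to\infty$. The Gaussian tail estimate $\mathbb E(|z|-t)_+^2\sim2q/t^2$ then gives $\mathcal V\to\infty$. Finally, $\mathcal V$ is continuous in $b$ by the implicit function theorem, since $q<\delta$. $\square$

## 5 Numerical Results

We evaluate (14) at the parameter values of the random experiments in Tong et al. (2017): $\delta=1$, $r=0.1$, $\mu_0=1$ and $v=1/12$. Supply is taken to be negligible. Table 1 reports values of the limiting formula, and no simulation is involved. The original experiments use uniform random variables and $K=J$, so Theorem 3 does not apply to them literally.

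**Table 1:** Limiting price level and mid-price variance. Variance is expressed as a multiple of $v/K$, the variance of the average forecast.

| Margin $m$ | Spread $b$ | Price level $\mu_0/w$ | Variance $\mathcal V(1,b)$ |
|---|---|---|---|
| 0 | 0.165 | 0.952 | 15.2 |
| 0.5 | 0.253 | 0.976 | 6.9 |
| 1 | 0.346 | 1.000 | 4.1 |

The spread is positive at $m=0$ because short-sale proceeds earn no interest. Raising the margin from 0 to 100% lifts the price level by 5% and cuts the variance of relative price errors by more than 70%. A small effect of margins on price levels is thus compatible with a large effect on stability.

## 6 Conclusions

We have studied large CAPM markets with independent, symmetric forecast errors, common margins and small supply per investor. For a fixed number of assets and under A1–A3, uniqueness in the price box and global convergence of tâtonnement hold with high probability, without an eigenvalue condition.

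With Gaussian estimates from at least $J+4$ observations and small positive interest rates, higher margins lower total asymptotic price variance for every true covariance matrix of two or more assets. For many identical uncorrelated assets, the variance is given exactly by (14), and the curve $\delta=\delta_c(b)$ separates accurate aggregation from its failure.

Investor-specific margins and large supply per investor break the symmetry on which the proofs rest, and they are not covered. Nor have we proved the high-dimensional formula for correlated assets or non-Gaussian samples.
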